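Claude

*Autonomous unpublished manuscript*

Article

# Worst-Case Optimal Schedules for Methods with Approximation of the Inverse Operator under the Kantorovich Condition

**Abstract:** Ulm-type methods combine two operations: a correction of the approximate solution and a hyperpower (Schulz) update of an approximate inverse. We determine the best sequence of these operations for equations in Banach spaces under the Kantorovich condition, when the order of the update and the cost of each operation are fixed. In the limiting case of the condition, the best worst-case rate is obtained by spreading the updates as evenly as possible, with a uniquely determined frequency. As a function of the cost ratio, this frequency is a devil's staircase. Every evenly spread periodic method is optimal on an interval of cost ratios. On an uncountable set of Hausdorff dimension zero, no periodic method is optimal. In the non-limiting case, the same schedule followed by a short final phase attains the least worst-case cost up to a doubly logarithmic term.

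**Keywords:** nonlinear equation; approximation of inverse operator; Ulm method; semilocal convergence; computational efficiency; balanced word

**MSC:** 65J15; 65H10; 65Y20; 68R15

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. A solution $p$ of

$$F(x)=0 \tag{1}$$

can be approximated without inverting any operator by the method of Ulm [1],

$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k(2E-F'(x_{k+1})A_k), \tag{2}$$

where $E$ is the identity. Semilocal convergence of this method and its variants was studied in [2–4]. Argyros, Shakhno and Yarmola [5] proved local cubic convergence of

$$\begin{aligned}y_k&=x_k-A_kF(x_k),& x_{k+1}&=y_k-A_kF(y_k),\\ B_k&=A_k(2E-F'(x_{k+1})A_k),& A_{k+1}&=B_k(2E-F'(x_{k+1})B_k).\end{aligned} \tag{3}$$

A related third-order method is due to Ezquerro and Hernández [6].

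All these methods are built from two steps. Fix an integer $\nu\ge2$, put $g(r)=1+r+\dots+r^{\nu-1}$, and define

$$\mathsf N:\ (x,A)\mapsto(x-AF(x),\,A),\qquad \mathsf S:\ (x,A)\mapsto\big(x,\ g(E-AF'(x))A\big). \tag{4}$$

We call $\mathsf N$ a *correction* and $\mathsf S$ an *update*. A *schedule* is an infinite word in these letters, executed from left to right. The method in Equation (2) repeats $\mathsf{NS}$ with $\nu=2$. The method of [6] repeats $\mathsf{NNS}$ with $\nu=3$. The method in Equation (3) repeats $\mathsf{NNS}$ with $\nu=4$, or equivalently $\mathsf{NNSS}$ with $\nu=2$.

The last description raises a question. One iteration of Equation (3) consists of the same steps as two iterations of Equation (2), arranged differently. **Which of all possible schedules is the best?** We charge $1$ for a correction and $\tau>0$ for an update, including its derivative evaluation. A finite word $w$ then costs

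$$c(w)=|w|_{\mathsf N}+\tau|w|_{\mathsf S},$$

where $|w|_{\mathsf N}$ and $|w|_{\mathsf S}$ count the letters.

For exact inverses, the number of corrections per inversion has been optimized by means of the order of convergence [7,8]. Two things change here. First, the order says nothing about the linearly convergent phase, which dominates the work for nearly singular problems. Second, an exact inversion discards the old operator, whereas an update retains part of its error. The effect of a step therefore depends on all earlier steps.

We answer the question in the worst case under the Kantorovich condition. In the limiting case of this condition, evenly spread schedules are optimal, and their frequency depends on $\tau$ through a devil's staircase. In particular, for $\nu=4$ the method in Equation (3) is optimal among all schedules for an interval of values of $\tau$. For other values, no periodic method is optimal. Up to a doubly logarithmic term, the limiting case also determines the least cost in the non-limiting case. To our knowledge, the schedule of an Ulm-type method has not been optimized before.

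Evenly spread words are known to be optimal in queueing [9], in ergodic optimization [10] and for certain matrix products [11,12]. Staircases and exceptional sets of dimension zero appear in [10,12]. The closest result is that of Dance and Silander [13], who proved that threshold rules are optimal for observing a scalar time series. Their proof uses the fact that the transition maps are Möbius transformations, which ours are not. Our main tool is instead an interchange lemma valid for every positive convex function (Lemma 2). The majorant argument in Theorem 1, the fixed-point construction in Lemma 3 and the rotation argument in Lemma 4 adapt known ideas; see [2–4], [10] and [14], respectively.

Section 2 gives the exact worst-case error of every schedule. Optimal schedules are found in Section 3, and numerical examples follow in Section 4.

## 2. Semilocal Convergence for an Arbitrary Schedule

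For $r\in[0,1)$, set

$$f_{\mathsf N}(r)=\frac{1+r^2}{2},\qquad f_{\mathsf S}(r)=r^\nu .$$

A word $w=w_0\dots w_{k-1}$ generates the *orbit* of *states* $r_0=r$, $r_{i+1}=f_{w_i}(r_i)$. Define

$$f_w(r)=r_k,\qquad G_w(r)=\prod_{i:\,w_i=\mathsf S}g(r_i),\qquad d_w(r)=\frac{1-f_w(r)}{G_w(r)}=(1-r)\prod_{i:\,w_i=\mathsf N}\frac{1+r_i}{2}. \tag{5}$$

The last equality follows from $1-r^\nu=(1-r)g(r)$ and $1-f_{\mathsf N}(r)=(1-r)(1+r)/2$.

**Theorem 1.** *Assume that:*

(1) *$A_0:Y\to X$ is bounded, linear and injective, and for some $L,\eta>0$, $\delta\in[0,1)$ and all $x,y\in D$,*
$$\|A_0F(x_0)\|\le\eta,\qquad\|E-A_0F'(x_0)\|\le\delta,\qquad\|A_0(F'(x)-F'(y))\|\le L\|x-y\|.$$

(2) *The Kantorovich condition $2L\eta\le(1-\delta)^2$ holds. Put $\Delta=\sqrt{(1-\delta)^2-2L\eta}$.*

(3) *The closed ball $U$ with center $x_0$ and radius $t_*=(1-\delta-\Delta)/L$ lies in $D$.*

*Let $\varphi(t)=\frac L2t^2-(1-\delta)t+\eta$. For a word $w$ of length $k$, let $(x_k,A_k)$ be the result of executing $w$. Let $(t_k,a_k)$ be its result for the scalar function $-\varphi$, starting from $(0,1)$.*

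*Then Equation (1) has a unique solution $p$ in $U$, and*

$$\|x_k-p\|\le t_*-t_k,\qquad d_w(\delta)-\Delta\le L(t_*-t_k)\le d_w(\delta). \tag{6}$$

*For $F=-\varphi$, $x_0=0$, $A_0=1$, the first inequality is an equality for every $w$.*

**Proof.** Put $\delta_k=1+a_k\varphi'(t_k)$ and $R_k=E-A_kF'(x_k)$. We show by induction that $t_k<t_*$, $a_k>0$, $0\le\delta_k<1$, $A_k$ is injective, $A_kF'$ has Lipschitz constant at most $a_kL$, and

$$\|x_k-x_0\|\le t_k,\qquad\|A_kF(x_k)\|\le a_k\varphi(t_k),\qquad\|R_k\|\le\delta_k .$$

An update gives $R_{k+1}=R_k^\nu$, $\delta_{k+1}=\delta_k^\nu$ and $a_{k+1}=g(\delta_k)a_k$. The operator $g(R_k)=(E-R_k)^{-1}(E-R_k^\nu)$ is invertible and has norm at most $g(\delta_k)$. Thus all assertions persist.

For a correction, put $h=a_k\varphi(t_k)=t_{k+1}-t_k$, so that $\|x_{k+1}-x_k\|\le h$. Since $0<-a_k\varphi'(t_k)\le1$, the number $h$ does not exceed the Newton step for $\varphi$. Hence $t_{k+1}<t_*$ and $\delta_{k+1}<1$. Taylor's formula gives

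$$\|A_kF(x_{k+1})\|\le\delta_kh+\tfrac12a_kLh^2=a_k\varphi(t_{k+1}),\qquad\|R_{k+1}\|\le\delta_k+a_kLh=\delta_{k+1},$$

which completes the induction.

Now continue $w$ by infinitely many corrections. Then $t_j\to t_*$, and $x_j$ converges to some $p\in U$ with $A_kF(p)=0$ and $\|x_k-p\|\le t_*-t_k$. By injectivity, $F(p)=0$.

For uniqueness, let $v\in U$ be a solution and use corrections only. If $\|x_j-v\|\le t_*-t_j$, then

$$\|x_{j+1}-v\|=\Big\|\int_0^1\big(E-A_0F'(x_j+s(v-x_j))\big)(x_j-v)\,ds\Big\|\le\int_{t_j}^{t_*}(1+\varphi'(t))\,dt=t_*-t_{j+1}.$$

Therefore $x_j\to v$, and the solution in $U$ is unique.

It remains to compare $t_*-t_k$ with $d_w(\delta)$. Since $\varphi'^2-2L\varphi=\Delta^2$, a correction gives

$$\delta_{k+1}=f_{\mathsf N}(\delta_k)-\tfrac12a_k^2\Delta^2.$$

By induction, $\delta_k\le f_w(\delta)$ and $a_k\le G_w(\delta)$, with equality if $\Delta=0$. Consequently,

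$$L(t_*-t_k)+\Delta=-\varphi'(t_k)=\frac{1-\delta_k}{a_k}\ge d_w(\delta),$$

again with equality if $\Delta=0$. Finally, $-\varphi$ satisfies the assumptions also with $\eta$ replaced by $(1-\delta)^2/(2L)$, for which $\Delta=0$. The error estimate for these data is $L(t_*-t_k)\le d_w(\delta)$. □

Thus $d_w(\delta)/L$ is the exact worst-case error in the limiting case $\Delta=0$. For $\Delta>0$, it describes the worst-case error down to the level $\Delta/L$. One equation is the worst for all words at once, so choosing the steps adaptively cannot improve the worst case.

**Lemma 1.** *The following statements hold.*

(a) *$(1-r)d_w(0)\le d_w(r)\le d_w(0)$.*

(b) *If $w$ contains both letters, then $f_w$ has a unique fixed point $r_w\in(0,1)$, and it attracts $[0,1)$.*

(c) *If all runs of $\mathsf N$ in a word have length at most $K$, then its orbit from $r$ stays in $[0,\hat r]$, where $\hat r=\hat r(\nu,K,r)<1$.*

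(d) *For each $\hat r<1$ there are $C$ and $\kappa<1$ such that two orbits in $[0,\hat r]$ generated by the same word of length $n$ end at distance at most $C\kappa^n$.*

**Proof.** (a) All states increase with $r$. By Equation (5), $d_w(r)$ is nonincreasing and $d_w(r)/(1-r)$ is nondecreasing.

(b) The polynomial $f_w$ is increasing and strictly convex on $[0,1]$, with $f_w(0)>0$, $f_w(1)=1$ and $f_w'(1)=\nu^{|w|_{\mathsf S}}>1$.

(c) Let $r'=\max\{r,r_{\mathsf N^K\mathsf S}\}$. For $j\le K$, the map $f_{\mathsf N^j\mathsf S}$ sends $[0,r']$ into itself. Take $\hat r=f_{\mathsf N^K}(r')$.

(d) In the coordinate $-\ln(1-r)$, the two maps have derivatives $2r/(1+r)$ and $\nu r^{\nu-1}/g(r)$. Both are bounded by some $\kappa<1$ on $[0,\hat r]$. □

By (b), the periodic schedule $www\ldots$ asymptotically multiplies $d$ in each period by the *convergence factor*

$$\rho(w)=1/G_w(r_w).$$

## 3. Optimal Schedules

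For $\beta\in(0,1)$, let $s_\beta$ be the schedule whose letter number $k\ge0$ is $\mathsf S$ exactly when $\lfloor(k+1)\beta\rfloor>\lfloor k\beta\rfloor$. Its updates are spread evenly and have frequency $\beta$. For example, $s_{1/2}$, $s_{1/3}$ and $s_{2/5}$ repeat $\mathsf{NS}$, $\mathsf{NNS}$ and $\mathsf{NNSNS}$.

**Theorem 2.** *Let $\nu\ge2$ and $0<m<n$. Among all words of length $n$ with $m$ updates, $\rho(w)$ is smallest if and only if $w$ is a cyclic shift of the first $n$ letters of $s_{m/n}$.*

**Theorem 3.** *Let $\nu\ge2$. For every $\tau>0$ there are numbers $\lambda=\lambda(\tau)>0$ and $\theta=\theta(\tau),\ \alpha=\alpha(\tau)\in(0,1)$ with the following properties.*

(1) *For each $\delta\in[0,1)$ there is $C=C(\nu,\tau,\delta)$ such that*
$$d_w(\delta)\ge C^{-1}e^{-\lambda c(w)}\ \text{ for every word }w,\qquad d_w(\delta)\le Ce^{-\lambda c(w)}\ \text{ for every prefix }w\text{ of }s_\alpha. \tag{7}$$
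*The upper bound also holds for the rule that updates exactly when the current state exceeds $\theta$.*

(2) *Call a schedule optimal if $\ln(1/d_w(\delta))/c(w)\to\lambda$ along its prefixes. In every optimal schedule the updates have frequency $\alpha$. In particular, no eventually periodic schedule is optimal when $\alpha$ is irrational.*

(3) *The function $\alpha$ is continuous and nonincreasing, and maps $(0,\infty)$ onto $(0,1)$. It takes each rational value on an interval of positive length. The set of $\tau$ for which $\alpha(\tau)$ is irrational is uncountable and has Hausdorff dimension zero.*

(4) *As $\tau\to\infty$, we have $\tau\lambda\to\ln\nu$, and the optimal number of corrections per update satisfies*
$$\frac{1-\alpha}{\alpha}\sim(\nu-1)\sqrt{\frac{\tau}{\nu\ln\nu}}.$$

The proofs rest on three lemmas. The first says that the preference between $\mathsf{NS}$ and $\mathsf{SN}$ changes at most once as the state grows.

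**Lemma 2.** *Let $M$ be positive and convex on $[0,1)$, and put*
$$P(r)=G_{\mathsf{NS}}(r)M(f_{\mathsf{NS}}(r)),\qquad Q(r)=G_{\mathsf{SN}}(r)M(f_{\mathsf{SN}}(r)).$$
*If $0\le b<a<1$ and $Q(b)\ge P(b)$, then $Q(a)>P(a)$.*

**Proof.** Write $m=(1+r^2)/2$, $u=m^\nu$ and $v=(1+r^{2\nu})/2$. Then $P=g(m)M(u)$ and $Q=g(r)M(v)$. Put

$$H(x,y)=\frac{g(y)-g(x)}{y-x}=\sum_{i+j\le\nu-2}x^iy^j .$$

Since $1-u=\frac{1-r^2}2g(m)$ and $1-v=\frac{1-r^2}2g(r^2)$, we have

$$g(m)-g(r)=\frac{(1-r)^2}{2}H(r,m)>0,\qquad v-u=\frac{(1-r^2)^2}{4}H(r^2,m)>0. \tag{8}$$

Let $\sigma=(M(v)-M(u))/(v-u)$. Then $Q\ge P$ holds if and only if $\sigma>0$ and

$$z:=u-\frac{M(u)}{\sigma}\ \ge\ Z:=u-\frac{g(r)(v-u)}{g(m)-g(r)}.$$

The same equivalence holds with both inequalities strict.

By convexity, $\sigma$ is nondecreasing in $u$ and in $v$. Once $\sigma>0$, so is $z=u-M(u)/\sigma=v-M(v)/\sigma$: use the first expression when $v$ moves and the second when $u$ moves. Both $u$ and $v$ increase with $r$. It therefore suffices to prove that $Z$, which does not involve $M$, is strictly decreasing in $r$.

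By Equation (8),

$$Z=m^\nu-\psi(r)K(r,m),\qquad\psi(r)=\frac{(1+r)g(r)}2,\qquad K(r,y)=\frac{(1+r)H(r^2,y)}{H(r,y)}.$$

We claim that $K$ is nondecreasing in each variable for $0\le r<1$, $0<y<1$. We use the following rule: if $q_i>0$ and $p_i/q_i$ is monotone in $i$, then $\sum p_ix^i/\sum q_ix^i$ is monotone in the same direction on $x\ge0$. Indeed, the numerator of its derivative is $\sum_{i<j}(j-i)(p_jq_i-p_iq_j)x^{i+j-1}$.

In the variable $y$, the coefficients of $y^j$ in the numerator and denominator of $K$ have ratio $1+r^{\nu-1-j}$, which is nondecreasing in $j$.

In the variable $r$, put $c_i=1+y+\dots+y^{\nu-2-i}$ for $i\le\nu-2$, and $c_i=0$ otherwise. Then

$$\frac1K=\frac{\sum_{i=0}^{2\nu-3}c_ir^i}{\sum_{i=0}^{2\nu-3}c_{\lfloor i/2\rfloor}r^i}.$$

For $i\le\nu-2$, both $c_i$ and $c_{i+1}/c_i=1-y^{\nu-2-i}/c_i$ decrease. Hence $c_{2k+1}/c_k\le c_{2k}/c_k$ and $c_{2k}/c_k\le c_{2k-1}/c_{k-1}$. Thus $c_i/c_{\lfloor i/2\rfloor}$ is nonincreasing, and the claim follows.

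Consequently, $r\mapsto K(r,m(r))$ is nondecreasing, and it equals $1$ at $r=0$. Since $\psi=\frac12+r+\dots+r^{\nu-1}+\frac12r^\nu$, we obtain

$$\frac{d}{dr}\big(\psi K\big)\ge\psi'(r)\ge g(r).$$

On the other hand,

$$\frac{d}{dr}m^\nu=\nu rm^{\nu-1}\le rg(m)\le r\,\frac{1-r^\nu}{1-m}=\frac{2r}{1+r}\,g(r)<g(r).$$

Therefore $Z'<0$. □

Let $\mathcal C$ be the set of convex nondecreasing functions $M$ on $[0,1)$ such that $M(0)=1$ and $(1-r)M(r)$ is nonincreasing. Such functions satisfy $1\le M(r)\le1/(1-r)$.

**Lemma 3.** *For every $\tau>0$ there are $M\in\mathcal C$ and $\lambda>0$ with*

$$M(r)=\max\big\{e^{-\lambda}M(f_{\mathsf N}(r)),\ e^{-\tau\lambda}g(r)M(f_{\mathsf S}(r))\big\},\qquad0\le r<1. \tag{9}$$

*For every such pair there is $\theta\in(0,1)$ such that the first term attains the maximum exactly on $[0,\theta]$, and the second exactly on $[\theta,1)$. Moreover,*

$$\theta\le2e^{-\lambda}-1,\qquad e^{\tau\lambda}\le g(\theta). \tag{10}$$

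**Proof.** For $M\in\mathcal C$ and $r<r'$ we have $1\le M(r')/M(r)\le(1-r)/(1-r')$. By the Arzelà–Ascoli theorem, the convex set $\mathcal C$ is compact in the topology of locally uniform convergence.

Let $\Phi M$ be the right-hand side of Equation (9) with $\lambda=\ln M(1/2)\ge0$. Both terms in the maximum are convex and nondecreasing. Both become nonincreasing after multiplication by $1-r$, because

$$1-r=\frac{2}{1+r}\big(1-f_{\mathsf N}(r)\big),\qquad(1-r)g(r)=1-f_{\mathsf S}(r).$$

Also $\Phi M(0)=1$. Thus $\Phi$ is a continuous self-map of $\mathcal C$, and the Schauder–Tychonoff theorem gives a fixed point. If its $\lambda$ were zero, we would have $1=M(1/2)\ge g(1/2)>1$. Hence $\lambda>0$.

Now take any solution of Equation (9) with $M\in\mathcal C$ and $\lambda>0$. Call a letter *best at $r$* if its term attains the maximum. The letter $\mathsf S$ is not best at $0$. If $\mathsf N$ is best at $r$, then $M(r)\le e^{-\lambda}\frac2{1+r}M(r)$, so $r\le2e^{-\lambda}-1<1$. Hence there are a largest point $a$ where $\mathsf N$ is best and a smallest point $b$ where $\mathsf S$ is best. Some letter is best at every point, so $0<b\le a<1$.

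Since $f_{\mathsf N}(a)>a$, the letter $\mathsf S$ is best at $f_{\mathsf N}(a)$. Since $f_{\mathsf S}(b)<b$, the letter $\mathsf N$ is best at $f_{\mathsf S}(b)$. Applying Equation (9) twice gives

$$P(a)=e^{(1+\tau)\lambda}M(a)\ge Q(a),\qquad Q(b)=e^{(1+\tau)\lambda}M(b)\ge P(b).$$

By Lemma 2, $a=b=:\theta$. Finally, $e^{\tau\lambda}M(\theta)=g(\theta)M(\theta^\nu)\le g(\theta)M(\theta)$. □

For $\theta\in(0,1)$, a *$\theta$-orbit* is an orbit that uses $\mathsf N$ only at states $r\le\theta$ and $\mathsf S$ only at states $r\ge\theta$. Iterating Equation (9), we get

$$G_w(r)M(f_w(r))\le e^{\lambda c(w)}M(r), \tag{11}$$

with equality if and only if $w$ generates a $\theta$-orbit from $r$.

An infinite word is *balanced* if the numbers of updates in any two blocks of equal length differ by at most one. We use two consequences of the Morse–Hedlund classification of such words ([15], Section 2.1):

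- **(W1)** A balanced word with update frequency $\beta\in(0,1)$ contains every finite block of $s_\beta$.
- **(W2)** If it is also purely periodic, then it is a shift of $s_\beta$.

**Lemma 4.** *Every infinite $\theta$-orbit enters $I_\theta=[f_{\mathsf S}(\theta),f_{\mathsf N}(\theta)]$ and stays there. There is $\omega(\theta)\in(0,1)$ such that every infinite $\theta$-orbit in $I_\theta$ has a balanced word with update frequency $\omega(\theta)$. The function $\omega$ is continuous, tends to $1$ as $\theta\to0$, and satisfies*

$$\frac{1-\omega(\theta)}{\omega(\theta)}\sim\frac{2(\nu-1)}{\nu(1-\theta)}\qquad(\theta\to1). \tag{12}$$

**Proof.** Repeated corrections increase the state to $1$, and repeated updates decrease it to $0$. By monotonicity of the two maps, a $\theta$-orbit can neither jump over $I_\theta$ nor leave it. This proves the first assertion, and shows that runs of either letter inside $I_\theta$ have bounded length.

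Attach to an orbit a counter $j$ that increases by one at each update, and order the pairs $(j,r)$ lexicographically. For two $\theta$-orbits in $I_\theta$, the inequality $(j,r)<(j',r')$ persists after one step:

- If $j=j'$, then $r<r'$. Either both orbits use the same letter, or the first uses $\mathsf N$ and the second $\mathsf S$.
- If $j<j'$, the counters can become equal only when the first orbit uses $\mathsf S$ and the second $\mathsf N$. In that case Equation (8) gives $f_{\mathsf S}(r)\le f_{\mathsf{NS}}(\theta)<f_{\mathsf{SN}}(\theta)\le f_{\mathsf N}(r')$.

Starting with counters $0$ and $1$, we conclude that $|w|_{\mathsf S}\le|w'|_{\mathsf S}+1$ for any two words of equal length that generate $\theta$-orbits in $I_\theta$. This proves balance. Cutting infinite orbits into blocks of length $n$ shows that they have a common frequency $\omega(\theta)\in(0,1)$, and that

$$\big||w|_{\mathsf S}-n\omega(\theta)\big|\le1$$

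for each such word $w$ of length $n$.

Let $\theta_i\to\theta$, and choose $\theta_i$-orbits of length $n$ in $I_{\theta_i}$. Every subsequence has a further subsequence along which their word is constant and they converge to a $\theta$-orbit in $I_\theta$. Thus $\limsup|\omega(\theta_i)-\omega(\theta)|\le2/n$ for all $n$, and $\omega$ is continuous.

A correction produces a state at least $1/2$. As $\theta\to0$, it is therefore followed by arbitrarily many updates, so $\omega\to1$.

Finally, let $\zeta=1-\theta\to0$. On $I_\theta$ we have $1-r=O(\zeta)$, and updates occur at states with $1-r=\zeta+O(\zeta^2)$. A correction increases $1/(1-r)$ by $1/(1+r)=\frac12+O(\zeta)$. An update decreases it by $(1-1/\nu)/\zeta+O(1)$. Since $1/(1-r)$ is bounded along each orbit, Equation (12) follows. □

**Proof of Theorems 2 and 3.**

*Step 1: the bounds in Equation (7).* Take any $M,\lambda,\theta$ from Lemma 3, and put $\alpha=\omega(\theta)$. If $w$ generates a $\theta$-orbit from $r$, equality in Equation (11) gives

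$$d_w(r)=\frac{(1-f_w(r))M(f_w(r))}{M(r)}\,e^{-\lambda c(w)}\le e^{-\lambda c(w)}.$$

This covers the threshold rule. By Lemma 4 and (W1), each prefix $w$ of $s_\alpha$ generates a $\theta$-orbit from some $r\in I_\theta$. Lemma 1(a) then yields

$$d_w(\delta)\le d_w(0)\le\frac{e^{-\lambda c(w)}}{1-f_{\mathsf N}(\theta)}.$$

For the lower bound, let $w$ be arbitrary and put $r^*=2e^{-\lambda}-1$. Follow the orbit from $\delta$, and write $w=w'w''$, where $w'$ ends with the last step taken from a state below $r^*$. If there is no such step, $w'$ is empty. Then $f_{w'}(\delta)\le\hat r:=\max\{\delta,f_{\mathsf N}(r^*)\}<1$, and Equation (11) gives

$$d_{w'}(\delta)\ge(1-\hat r)(1-\delta)e^{-\lambda c(w')}.$$

Each correction in $w''$ multiplies $d$ by at least $(1+r^*)/2=e^{-\lambda}$, and updates leave $d$ unchanged. This proves part (1). It also shows that $\lambda$ is determined by $\tau$.

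*Step 2: uniqueness and continuity.* Let $\tilde M\in\mathcal C$ be another solution of Equation (9), with threshold $\tilde\theta$, and put $q=\tilde M/M$. Equation (11) shows that $q$ is nonincreasing along $\theta$-orbits and nondecreasing along $\tilde\theta$-orbits. It also shows that a $\theta$-orbit on which $q$ is constant is a $\tilde\theta$-orbit. This applies to a $\theta$-orbit starting at a minimum point of $q$ on $I_\theta$. Hence $\omega(\tilde\theta)=\omega(\theta)=\alpha$.

Take a $\theta$-orbit from any $r$ and a $\tilde\theta$-orbit from any $\tilde r$. After entering $I_\theta$ and $I_{\tilde\theta}$, respectively, both contain the first $n$ letters of $s_\alpha$, by (W1). By Lemma 1(d), their states $z_n$ and $\tilde z_n$ at the ends of these blocks differ by $O(\kappa^n)$. Since $q(r)\ge q(z_n)$ and $q(\tilde z_n)\ge q(\tilde r)$, uniform continuity gives $q(r)\ge q(\tilde r)$. Thus $q$ is constant, and $\tilde M=M$.

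Compactness of $\mathcal C$ and uniqueness imply that $M$ and $\lambda=\ln M(1/2)$ depend continuously on $\tau$. On each side of $\theta$, one term in Equation (9) is strictly larger than the other. Hence $\theta$, and therefore $\alpha$, is continuous too.

*Step 3: the range of $\alpha$.* Equation (11) at $r=0$ gives $G_w(0)\le e^{\lambda c(w)}$. As $j\to\infty$,

$$G_{\mathsf{NS}^j}(0)=2(1-2^{-\nu^j})\to2,\qquad G_{\mathsf N^j\mathsf S}(0)\to\nu .$$

The first limit gives $\liminf_{\tau\to0}\lambda\ge\ln2$, so $\theta\to0$ as $\tau\to0$ by Equation (10). The second limit and Equation (10) give $\tau\lambda\to\ln\nu$ and $\theta\to1$ as $\tau\to\infty$. By Lemma 4 and continuity, both $\theta$ and $\alpha$ map $(0,\infty)$ onto $(0,1)$.

*Step 4: proof of Theorem 2.* Choose $\tau$ with $\alpha(\tau)=m/n$. All competing words have the same cost. Equation (11) at $r=r_w$ gives

$$\rho(w)\ge e^{-\lambda c(w)},$$

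with equality exactly when the periodic orbit of $w$ is a $\theta$-orbit. By Equation (7), equality holds for the first $n$ letters of $s_{m/n}$. It then holds for their cyclic shifts, which have the same periodic orbit. Conversely, a periodic $\theta$-orbit lies in $I_\theta$, so its word is balanced. By (W2), it is a shift of $s_{m/n}$.

*Step 5: monotonicity and part (2).* Put $\ell_\tau(\beta)=\lambda(\tau)(1-\beta+\tau\beta)$. Let $\gamma(\beta)$ be the limit of $k^{-1}\ln(1/d_w(0))$ along the prefixes $w$ of $s_\beta$, where $k$ is the length of $w$. By Steps 1 and 3, this limit exists for every $\beta\in(0,1)$, and

$$\gamma(\beta)\le\ell_\tau(\beta),\qquad\gamma(\alpha(\tau))=\ell_\tau(\alpha(\tau)). \tag{13}$$

If $\tau'>\tau$, the ratio $\ell_{\tau'}/\ell_\tau$ is strictly increasing in $\beta$. It is at least $1$ at $\alpha(\tau)$ and at most $1$ at $\alpha(\tau')$. Thus $\alpha(\tau')\le\alpha(\tau)$.

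Let $\beta\in[0,1]$ be a limit point of the update frequencies in the prefixes of a schedule that is optimal for $\tau$. The lower bound in Equation (7), applied with any $\tau'$, gives $\ell_\tau(\beta)\le\ell_{\tau'}(\beta)$. Suppose $\beta\ne\alpha(\tau)$, and choose $\tau'$ with $\alpha(\tau')$ strictly between these two numbers. The affine function $\ell_{\tau'}-\ell_\tau$ is nonnegative at $\beta$ and at $\alpha(\tau)$, and nonpositive at $\alpha(\tau')$. It therefore vanishes identically. Since $\tau=\ell_\tau(1)/\ell_\tau(0)$, we get $\tau'=\tau$, a contradiction.

*Step 6: rational values.* Let $m/n$ be in lowest terms. By Step 4, the periodic orbit of $s_{m/n}$ is a $\theta$-orbit for some $\theta$. Let $a$ be its largest state with letter $\mathsf N$, and $b$ its smallest state with letter $\mathsf S$, so that $a\le b$.

If $a=b$, one state occurs twice within a period. This gives a closed $\theta$-orbit of length less than $n$ with frequency $\omega(\theta)=m/n$, which is impossible. Hence $a<b$. The orbit is a $\theta'$-orbit for every $\theta'\in[a,b]$, so $\omega=m/n$ on $[a,b]$. By Steps 2 and 3, $\theta(\tau)\in(a,b)$ on a nonempty open set of $\tau$.

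*Step 7: irrational values.* The set in question is uncountable because $\alpha$ is onto. To find its dimension, restrict $\tau$ to a compact interval $T$. Choose a compact interval $J_0\subset(0,1)$ containing $\alpha(T)$ in its interior. The constants below depend only on $\nu$, $T$ and $J_0$.

For a reduced fraction $m/n$, put

$$T_{m/n}=\{\tau\in T:|\alpha(\tau)-m/n|<n^{-2}\},\qquad J=\{\beta:|\beta-m/n|\le n^{-2}+n^{-3}\}.$$

Suppose that $n$ is large and $T_{m/n}$ is nonempty. Then $J\subset J_0$. Since $n^{-2}+n^{-3}<1/(n(n-1))$, the interval $J$ contains no fraction with denominator less than $n$.

Consider a block of length $n-1$, and let $k_i$ be the number of updates among its first $i$ letters, $0\le i<n$. Its frequency in $s_\beta$ is the length of

$$\{\xi:\lfloor\xi+i\beta\rfloor=k_i\text{ for }0\le i<n\}.$$

For irrational $\beta$, this follows from equidistribution. For rational $\beta$ with denominator $n'$, it holds because the floors are constant on the intervals $[l/n',(l+1)/n')$. The length equals

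$$\max\Big\{0,\ 1+\min_i(k_i-i\beta)-\max_i(k_i-i\beta)\Big\}.$$

On $J$, no two of the numbers $k_i-i\beta$ differ by an integer. Therefore this frequency is an affine function of $\beta$ on $J$.

By Equation (5), $\gamma(\beta)$ is the average over all steps of the quantity that equals $\ln(2/(1+r_i))$ at a correction and $0$ at an update. By Lemma 1(c,d), the last $n-1$ letters determine this quantity up to $O(\kappa^n)$, uniformly for $\beta\in J_0$. Hence there is an affine function $\ell$ with $|\gamma-\ell|\le C\kappa^n$ on $J$.

For $\tau\in T_{m/n}$, Equation (13) shows that $\ell_\tau-\ell\ge-C\kappa^n$ on $J$, while $\ell_\tau-\ell\le C\kappa^n$ at $\alpha(\tau)$. This point is at distance at least $n^{-3}$ from both ends of $J$. Thus $|\ell_\tau-\ell|=O(n^3\kappa^n)$ on $[0,1]$. Since $\tau=\ell_\tau(1)/\ell_\tau(0)$ and $\ell_\tau(0)=\lambda(\tau)$ is bounded away from zero on $T$,

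$$\operatorname{diam}T_{m/n}=O(n^3\kappa^n).$$

By Dirichlet's theorem, every $\tau\in T$ with irrational $\alpha(\tau)$ belongs to infinitely many of the sets $T_{m/n}$. Since $\sum_nn(n^3\kappa^n)^s<\infty$ for every $s>0$, these $\tau$ form a set of Hausdorff dimension zero. Part (3) is proved.

*Step 8: large $\tau$.* Write $j=(1-\beta)/\beta$ and $b=(\nu-1)^2/(\nu\ln\nu)$. As $\theta\to1$, each update of a $\theta$-orbit in $I_\theta$ contributes

$$\ln g(r)=\ln\nu-\tfrac12(\nu-1)(1-\theta)+O((1-\theta)^2)$$

to $\ln G_w$. Together with Equation (12), this gives

$$\frac{\gamma(\beta)}\beta=\Big(1-\frac{b+o(1)}j\Big)\ln\nu\qquad(j\to\infty).$$

By Equation (13), $\beta=\alpha(\tau)$ maximizes $\gamma(\beta)/(\beta(j+\tau))$. The corresponding $j$ tends to infinity with $\tau$. Taking logarithms and comparing with the choice $j=\sqrt{b\tau}$, we obtain

$$\frac{b+o(1)}{j}+\ln\Big(1+\frac j\tau\Big)\le(2+o(1))\sqrt{b/\tau}.$$

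This forces $j=o(\tau)$, and then $j\sim\sqrt{b\tau}$. □

We now return to an arbitrary $\Delta\ge0$.

**Corollary 1.** *For $0<\varepsilon\le1$, let $W$ be the least cost of a word that guarantees $L\|x_k-p\|\le\varepsilon$ for all problems satisfying the assumptions of Theorem 1 with given $L,\eta,\delta$. Then*

$$W=\frac1{\lambda(\tau)}\ln\frac1{\varepsilon+\Delta}+O\Big(\ln\ln\Big(3+\frac\Delta\varepsilon\Big)\Big),$$

*where the implied constant depends only on $\nu,\tau,\delta$. The upper bound is attained by a prefix of $s_{\alpha(\tau)}$, followed when $\varepsilon<\Delta/8$ by a bounded number of updates and repetitions of $\mathsf{NS}$.*

**Proof.** By Theorem 1, such a word satisfies $d_w(\delta)\le\varepsilon+\Delta$. Equation (7) gives the lower bound.

For the upper bound, follow $s_\alpha$ until $d_w(\delta)\le\max\{\varepsilon,\Delta/8\}$. This costs at most $\lambda^{-1}\ln(1/(\varepsilon+\Delta))+O(1)$, and it suffices if $\varepsilon\ge\Delta/8$.

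Otherwise, put $\xi_k=L(t_*-t_k)/\Delta\le1/8$. By Lemma 1(c) and $\delta_k\le f_w(\delta)$, a bounded number of updates achieves $\delta_k\le1/8$. Since $a_k\Delta(1+\xi_k)=1-\delta_k$, a correction gives

$$\xi_{k+1}=\xi_k\frac{\delta_k+(1+\delta_k)\xi_k/2}{1+\xi_k}\le\xi_k(\delta_k+\xi_k),\qquad\delta_{k+1}\le\delta_k+\xi_k .$$

Hence each pair $\mathsf{NS}$ replaces $2(\delta_k+\xi_k)\le1/2$ by at most its square. After $O(\ln\ln(3+\Delta/\varepsilon))$ pairs, $\xi_k\le\varepsilon/\Delta$. □

## 4. Numerical Examples

The factors below are rounded values obtained from the scalar recurrences in Equation (5). No proof depends on them.

**Example 1.** *Distant starting points.* Let $F$ be a homogeneous quadratic map in any dimension, with $F'(x_0)$ invertible, and let $A_0=F'(x_0)^{-1}$. Induction shows that a word $w$ produces exactly $x_k=d_w(0)x_0$ and $A_k=G_w(0)A_0$.

This suggests that, for a quadratic system, moving a distant starting point $t$ times farther away adds about $\ln t/\ln(1/\rho)$ iterations. Table 1 compares this heuristic prediction with the counts reported in [5], using $s=5$ and $100$ in its Example 2, and $s=0.01$ and $1$ in its Example 3.

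**Table 1.** Additional iterations caused by a more distant start.

| Method | $\rho$ | Predicted, $t=20$ | Reported | Predicted, $t=100$ | Reported |
|---|---|---|---|---|---|
| Newton | 0.5000 | 4.3 | 4 | 6.6 | 6 |
| Equation (2) | 0.6478 | 6.9 | 6 | 10.6 | 11 |
| Equation (3) | 0.4383 | 3.6 | 4 | 5.6 | 5 |
| Two-step Newton | 0.3750 | 3.1 | 3 | 4.7 | 5 |

For $\nu=2$, we have $\rho(\mathsf{NSNS})=0.4196<0.4383=\rho(\mathsf{NNSS})$, in agreement with Theorem 2.

**Example 2.** *The double Schulz update of Equation (3).* Let $\nu=4$. Table 2 lists the efficiency $\ln(1/\rho(w))/c(w)$ of five periodic schedules. The largest entry for each $\tau$ is in bold.

**Table 2.** Efficiency for different cost ratios.

| Period $w$ | $\rho(w)$ | $\tau=2.25$ | $\tau=4$ | $\tau=5.3$ |
|---|---|---|---|---|
| $\mathsf{NS}$ | 0.5318 | 0.1943 | 0.1263 | 0.1002 |
| $\mathsf{NSNNS}$ | 0.2315 | **0.1951** | 0.1330 | 0.1076 |
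| $\mathsf{NNS}$ | 0.4383 | 0.1941 | **0.1375** | 0.1130 |
| $\mathsf{NNSNNNS}$ | 0.1709 | 0.1860 | 0.1359 | **0.1133** |
| $\mathsf{NNNS}$ | 0.3916 | 0.1786 | 0.1339 | 0.1130 |

Comparing the third row with its neighbors places the interval on which Equation (3) is optimal inside $[2.41,\,5.06]$. The mixed schedules gain less than one percent here. The choice of frequency matters more for large scale systems, where updates are much more expensive than corrections. By Theorem 3(4), the asymptotic worst-case cost of Equation (3) in the limiting case exceeds the optimal cost by a factor that tends to $\ln4/\ln(1/\rho(\mathsf{NNS}))\approx1.68$ as $\tau\to\infty$.

## 5. Conclusions

For corrections and hyperpower updates of a fixed order and with fixed costs, the worst-case scheduling problem under the Kantorovich condition is solved up to a bounded additive cost in the limiting case, and up to a doubly logarithmic one otherwise. In the linearly convergent phase, it is optimal to update the inverse when a scalar bound on its residual exceeds a threshold. This rule spreads the updates evenly, and for uncountably many cost ratios no periodic method matches its rate in the limiting case. The results do not cover damped or extrapolated steps, mixtures of updates of different orders, or parallel approximation of the inverse operator.
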